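# The Best Prediction from a Misspecified Model: An Efficiency Bound and Its Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive information criterion estimates the Kullback–Leibler (KL) risk of forecasting a replicate of the data with a given predictive distribution, such as the plug-in, Bayesian or variational Bayes (VB) one. We determine the smallest risk that any data-dependent mixture of the model can have. Let $\lambda_j$ be the eigenvalues whose sum is Takeuchi's trace. The locally asymptotically minimax penalty is $\sum_j\varphi(\lambda_j)$, where $\varphi(\lambda)=2\lambda$ for $\lambda\le 1/2$ and $\varphi(\lambda)=1+\ln(2\lambda)$ otherwise. A spectrally thresholded likelihood bootstrap attains this bound, and a new criterion estimates its risk without asymptotic bias. Neither identifiability nor a nonsingular Hessian is needed. For analytic models, the results hold at almost every data generating process, and no procedure improves on the bootstrap on a set of positive probability. We also find the bound for mean-field posteriors and show that its solution need not be normal.

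## 1 Introduction

An empirical model is seldom believed to contain the data generating process (DGP), so it is often judged by its forecasts. A model does not determine a forecast, however. One may insert an estimate of the parameter, average over the posterior, or average over an approximation to the posterior. Under misspecification these choices have different risks, and the differences are as large as the penalties used to compare models.

One strand of the literature evaluates such choices one at a time. Akaike (1973) and Takeuchi (1976) treated the plug-in distribution, and Li et al. (2020) gave a Bayesian counterpart. Müller (2013) proposed a normal posterior with sandwich covariance, which Li and Yu (2013) compared with the ordinary posterior under KL loss. Our starting point is Li et al. (2025). They derive the risks of the VB plug-in and VB posterior predictive distributions for a replicate data set, and minimize jointly over the model and these two options. Their formulation raises the question of what happens when all options are allowed.

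A second strand optimizes the mixing distribution. Liang and Barron (2004) found minimax predictive densities in correctly specified location and scale families. Fushiki (2005), Lai et al. (2024) and McLatchie et al. (2025) allow misspecification but predict a single observation. Mathematically, the closest work is Hao and Grünwald (2024). They project a given product law onto the mixtures of an exponential family, and obtain a point mass or a normal mixing law according as a difference of covariance matrices is negative or positive semidefinite. To our knowledge, no sharp bound is available for replicate prediction from a general misspecified model with unknown DGP.

This paper supplies such a bound. First, we prove it for all data-dependent mixing distributions and construct a rule that attains it. The Bayesian and sandwich posteriors attain it only when the information matrix equality holds. Second, we extend the result to singular models at almost every DGP. Third, we obtain the bound for mean-field distributions. Finally, we give an asymptotically unbiased criterion for the optimal risk and examine ties between models.

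Section 2 reviews predictive risks. Section 3 states the bounds, and Section 4 applies them to model comparison. Section 5 gives a numerical illustration and Section 6 concludes. All proofs are in the Appendix.

## 2 Predictive Distributions for Misspecified Models: A Review

### 2.1 Decisions, Risks and Penalties

Let $\mathbf y=(y_1,\dots,y_n)$ and $\mathbf y_{rep}$ be independent i.i.d. samples of size $n$ from a law $G$ on a Euclidean space. Write $Gf=\int f\,dG$ and $\|f\|^2=Gf^2$. The model has log density $\ell_\theta(y)=\ln p(y|\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^P$. Throughout, $\ell_\theta(y)$ is finite and continuous in $\theta$, and $G\sup_\theta|\ell_\theta|<\infty$. The log-likelihoods of the two samples are $L_n$ and $L_n^r$.

A *decision* $Q$ assigns to each $n$ and $\mathbf y$ a distribution $Q_n(d\theta|\mathbf y)$ on $\Theta$. Its predictive density and risk are
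$$
p^Q(\mathbf y_{rep}|\mathbf y)=\int p(\mathbf y_{rep}|\theta)\,Q_n(d\theta|\mathbf y),\qquad 
\mathrm{Risk}_n(Q,G)=E[-2\ln p^Q(\mathbf y_{rep}|\mathbf y)].
$$
Up to a constant, the risk is twice the expected KL divergence. Plug-in, Bayesian, tempered, bagged and VB predictions all have this form. If $\Theta$ is the disjoint union of several candidate models, so do all methods of model selection and averaging.

Define the regret and the penalty of $Q$ by
$$
R_n(Q)=2\max_\theta L^r_n(\theta)-2\ln p^Q(\mathbf y_{rep}|\mathbf y)\ge0,\qquad \mathrm{Pen}_n(Q,G)=E\,R_n(Q).
$$
Because the two samples have the same law,
$$
\mathrm{Risk}_n(Q,G)=E[-2\max_\theta L_n(\theta)]+\mathrm{Pen}_n(Q,G).\tag{1}
$$
Thus minimizing the risk means minimizing the penalty that an information criterion must add to the deviance.

### 2.2 Penalties in Regular Models

Call the model *regular* at $G$ if the following conditions hold. The set $\Theta$ is convex. The function $\ell_\theta$ is twice continuously differentiable, and both derivatives have an envelope in $L^q(G)$ for some $q>2$. The maximizer $\theta_0$ of $G\ell_\theta$ is unique and interior, and $A=-G\nabla^2\ell_{\theta_0}$ is positive definite. Put
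$$
B=G[\nabla\ell_{\theta_0}\nabla\ell_{\theta_0}'],\qquad \Lambda=A^{-1/2}BA^{-1/2}.
$$

The familiar decisions are approximately $N(\hat\theta_n,\Sigma/n)$, where $\hat\theta_n$ maximizes $L_n$. By Corollary 3.2 below, such a normal decision has limiting penalty
$$
\ln|I+V|+2\,\mathrm{tr}[\Lambda(I+V)^{-1}],\qquad V=A^{1/2}\Sigma A^{1/2}.\tag{2}
$$
The plug-in, Bayesian and sandwich decisions have $\Sigma=0$, $A^{-1}$ and $A^{-1}BA^{-1}$. Mean-field VB has $\Sigma=(\mathrm{diag}\,A)^{-1}$, and (2) is then a rearrangement of the penalty in Theorem 3.2 of Li et al. (2025).

## 3 The Smallest Risk of Predictive Distributions on Misspecified Models

To cover singular models, we use conditions that do not involve derivatives in $\theta$. Fix a maximizer $\theta_0$ of $G\ell_\theta$, and put $f_\theta=\ell_\theta-\ell_{\theta_0}$ and $K(\theta)=-Gf_\theta$. We require a continuous map $\eta:\Theta\to\mathbb R^m$ with $\eta(\theta_0)=0$, a linear function $\tau(\theta)\in\mathbb R^d$ of $\eta(\theta)$, and a vector $s\in L^2(G)^d$ with $Gs=0$, such that the following hold. The case $d=0$ is allowed.

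**Assumption 1**: There are $C<\infty$ and $M\in L^q(G)$, $q>2$, such that, for almost every $y$ and all $\theta,\vartheta$,
$$
|\ell_\theta(y)-\ell_\vartheta(y)|\le M(y)|\eta(\theta)-\eta(\vartheta)|,\qquad |\eta(\theta)|^2\le CK(\theta).
$$

**Assumption 2**: As $K(\theta)\to0$,
$$
\|f_\theta-\tau(\theta)'s\|^2=o(K(\theta)),\qquad |\tau(\theta)|^2\le2K(\theta)+o(K(\theta)).
$$

**Assumption 3**: For each $t\in\mathbb R^d$ there are $\theta_n\in\Theta$ with $\sqrt n\,\tau(\theta_n)\to t$ and $nK(\theta_n)\to|t|^2/2$.

Let $\Lambda=G[ss']$, with eigenvalues $\lambda_1,\dots,\lambda_d$. By Taylor's theorem, a regular model satisfies Assumptions 1–3 with $\eta=\theta-\theta_0$, $\tau=A^{1/2}\eta$ and $s=A^{-1/2}\nabla\ell_{\theta_0}$. The two definitions of $\Lambda$ then agree.

### 3.1 The Efficiency Bound and a Decision That Attains It

For $\lambda\ge0$ define
$$
\varphi(\lambda)=\begin{cases}2\lambda,&\lambda\le\frac12,\\ 1+\ln(2\lambda),&\lambda>\frac12,\end{cases}
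\qquad
w(\lambda)=\begin{cases}0,&\lambda\le\frac12,\\ 2-1/\lambda,&\lambda>\frac12,\end{cases}
$$
and put $\mathcal P^*=\sum_j\varphi(\lambda_j)$. Functions of symmetric matrices act on their eigenvalues.

Let $\boldsymbol\ell(\theta)=(\ell_\theta(y_1),\dots,\ell_\theta(y_n))'$. For $\xi\in\mathbb R^n$, let $\hat\theta(\xi)$ be a measurable maximizer of $\sum_i(1+\xi_i)\ell_\theta(y_i)$. Holding the data fixed, define the $n\times n$ *influence matrix*
$$
\Psi_n=E_\xi\big[\xi\,\boldsymbol\ell(\hat\theta(\xi))'\big],\qquad \xi\sim N(0,I_n).
$$
The function $\xi\mapsto\max_\theta(\mathbf 1+\xi)'\boldsymbol\ell(\theta)$ is convex and Lipschitz, with gradient $\boldsymbol\ell(\hat\theta(\xi))$ almost everywhere. Hence $\Psi_n$ is the Hessian at zero of its Gaussian smoothing, and is symmetric and positive semidefinite. Our decision is
$$
Q_n^*(\cdot|\mathbf y)=\text{the law of }\hat\theta(\xi)\text{ when }\xi\sim N\big(0,w(\Psi_n)\big).\tag{3}
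$$

Random weighting goes back to Newton and Raftery (1994). The matrix $\Psi_n$ is related to the local influence matrix of Cook (1986), the degrees of freedom of Ye (1998) and the W-kernel of Iba (2023). The new ingredient is the covariance $w(\Psi_n)$.

A decision can be tailored to a single DGP, so we compare decisions on the shrinking neighborhoods
$$
\mathcal N_n(r)=\{(1+v)\,G:\ Gv=0,\ |v|\le1,\ n\|v\|^2\le r\}.
$$

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(i) Every decision $Q$ satisfies*
$$
\lim_{r\to\infty}\ \liminf_{n\to\infty}\ \sup_{F\in\mathcal N_n(r)}\mathrm{Pen}_n(Q,F)\ \ge\ \mathcal P^*.\tag{4}
$$

*(ii) For every $r$, $\ \sup_{F\in\mathcal N_n(r)}|\mathrm{Pen}_n(Q^*,F)-\mathcal P^*|\to0$.*

In a regular model, the bound can be attained without resampling.

**Corollary 3.2.** *Let the model be regular. Suppose that $\sqrt n(\bar\theta_n-\hat\theta_n)\to0$ and $\hat\Sigma_n\to\Sigma$ in probability, and that $n|\bar\theta_n-\theta_0|^2+\|\hat\Sigma_n\|$ is bounded in $L^p$ for some $p>1$. Then the penalty of $N(\bar\theta_n,\hat\Sigma_n/n)$, projected onto $\Theta$, converges to (2), uniformly on $\mathcal N_n(r)$. The limit is $\mathcal P^*$ when $\Sigma$ equals*
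$$
\Sigma^*=A^{-1/2}(2\Lambda-I)_+A^{-1/2}.
$$
*If $B$ is positive definite, every other $\Sigma$ gives a larger limit.*

**Remark 3.1.** If all $\lambda_j\ge1/2$, then $\Sigma^*=2A^{-1}BA^{-1}-A^{-1}$: twice the sandwich covariance minus the posterior covariance. The center may be the VB mean, whose equivalence to $\hat\theta_n$ is studied by Han and Yang (2019). One VB fit and one $P\times P$ eigendecomposition then suffice.

**Remark 3.2.** By (2), an eigenvalue $\lambda>0$ contributes as follows.

| Decision | Contribution to the penalty | Efficient exactly when |
|---|---|---|
| Plug-in | $2\lambda$ | $\lambda\le1/2$ |
| Bayesian | $\ln2+\lambda$ | $\lambda=1$ |
| Sandwich | $\ln(1+\lambda)+2\lambda/(1+\lambda)$ | $\lambda=1$ |
| $Q^*$ | $\varphi(\lambda)$ | always |

The first two penalties grow linearly in $\lambda$, although logarithmic growth is attainable. The sandwich decision loses less than $1-\ln2$ per parameter.

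### 3.2 Singular Models

Mixtures, factor models and neural networks may be unidentified, and their pseudo-true values may lie on boundaries or singularities. We now show that Assumptions 1–3 still hold for almost every DGP. Fix a reference law $G_0$.

**Assumption 4**: The differences $\ell_\theta-\ell_\vartheta$ belong to $L^2(G_0)$, and the nonzero ones, scaled to unit norm, form a relatively compact set. Moreover, for some $M\in L^q(G_0)$ with $q>2$, almost every $y$ and all $\theta,\vartheta$,
$$
|\ell_\theta(y)-\ell_\vartheta(y)|\le M(y)\,\|\ell_\theta-\ell_\vartheta\|_{L^2(G_0)}.
$$

This condition says nothing about the maximizer or the Hessian. It is immediate when the differences span a finite-dimensional subspace of $L^q(G_0)$, as for an arbitrary subset of an exponential family whose sufficient statistics have $q$ moments. It also covers analytic models.

**Proposition 3.3.** *Suppose that $\theta\mapsto\ell_\theta(y)$ extends holomorphically, and measurably in $y$, to a fixed complex neighborhood of $\Theta$. If the extension is bounded there by some $M_0(y)\in L^q(G_0)$, $q>2$, then Assumption 4 holds.*

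Here $\Theta$ is any compact set. Examples include finite Gaussian mixtures with nondegenerate covariances and tanh networks, both with bounded data, and finite unions of such models.

To define "almost every DGP", take any bounded functions $u_1,u_2,\dots$ whose closed span is $\{u\in L^2(G_0):G_0u=0\}$, scaled so that $\sum_j\sup|u_j|\le1/2$. Put
$$
G_\beta=\Big(1+\sum_j\beta_ju_j\Big)G_0,\qquad \beta_j\ \text{independent and uniform on }(-1,1).
$$

**Theorem 3.4.** *Let Assumption 4 hold.*

*(i) For almost every $\beta$, Assumptions 1–3 hold at $G_\beta$, and hence so does Theorem 3.1.*

*(ii) For every decision $Q$ and almost every $\beta$,*
$$
\limsup_{n\to\infty}\ \{\mathrm{Risk}_n(Q,G_\beta)-\mathrm{Risk}_n(Q^*,G_\beta)\}\ge0 .
$$

**Remark 3.3.** The competitor $Q$ may depend on $G_0$ and the $u_j$, whereas $Q^*$ uses neither. Thus no prior, tempering, shrinkage or variational family improves on (3) by a fixed amount on a set of DGPs of positive probability. The exceptional set can contain DGPs of interest, such as the correctly specified singular points studied by Watanabe (2009).

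### 3.3 Mean-Field Decisions

A decision is *mean-field* if $Q_n(\cdot|\mathbf y)$ is always a product of its coordinate marginals. For a law $\nu$ on $\mathbb R^d$, put
$$
k_\nu(x)=\int e^{-|x-t|^2/2}\nu(dt),\qquad J(\nu)=E[-2\ln k_\nu(X)],\qquad X\sim N(0,2\Lambda).
$$
Let $\mathcal V_{MF}$ consist of the laws of $A^{1/2}\zeta$, where $\zeta$ has independent coordinates. Let $\mathcal P^{MF}$ be the infimum of $J$ over $\mathcal V_{MF}$, and let $\mathcal P^{N}$ be the infimum when $\zeta$ is also normal.

**Theorem 3.5.** *Let the model be regular, with $B$ positive definite.*

*(i) The infimum of the left side of (4) over mean-field decisions is $\mathcal P^{MF}$. It equals $\mathcal P^*$ if and only if $\Sigma^*$ is diagonal.*

*(ii) Let $A=B=I+\kappa\mathbf 1\mathbf 1'/P$ with $\kappa\ge0$, as in a correctly specified linear regression with equicorrelated regressors. Then*
$$
\liminf_{\kappa\to\infty}\mathcal P^{N}\ge 2P-1+\ln2,\qquad\text{while}\qquad
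\sup_{\kappa}\mathcal P^{MF}\le(1+\ln2+o(1))P\quad\text{as }P\to\infty.
$$

**Remark 3.4.** In (ii), the plug-in penalty is $2P$ and the optimal penalty is $(1+\ln2)P$. Under strong collinearity and for large $P$, normal mean-field decisions recover almost none of the difference. A discrete mean-field decision recovers almost all of it. The construction is inspired by the structured codes of Körner and Marton (1979).

## 4 A Predictive Information Criterion for Comparing Misspecified Models

### 4.1 Information Criterion Based on the Optimal Predictive Distribution

Define the optimal predictive information criterion by
$$
\mathrm{OPIC}=-2\max_\theta L_n(\theta)+\mathrm{tr}\,\varphi(\Psi_n).
$$

**Theorem 4.1.** *Let Assumptions 1–3 hold. For every $r$, uniformly in $F\in\mathcal N_n(r)$,*
$$
E_F\,|\mathrm{tr}\,\varphi(\Psi_n)-\mathcal P^*|\to0,\qquad E_F[\mathrm{OPIC}]=\mathrm{Risk}_n(Q^*,F)+o(1).
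$$

**Remark 4.1.** Computed for each candidate, OPIC estimates the best risk attainable with that candidate. Computed on the union of the candidates, $Q^*$ solves the joint choice of model and predictive distribution, in the sense of Theorem 3.4(ii). In a regular model, $\mathcal P^*$ is also consistently estimated from the eigenvalues of $\hat A^{-1}\hat B$, for any consistent $\hat A$ and $\hat B$.

### 4.2 Tied Models

An exceptional case of practical interest arises when two different models are equally close to the DGP. Let $\Theta_1$ and $\Theta_2$ be disjoint, and let each satisfy Assumptions 1–3, with pseudo-true log densities $\ell_1$ and $\ell_2$. Suppose that $\delta=\ell_1-\ell_2$ has mean zero and variance $\omega^2\in(0,\infty)$. Let
$$
T_n=\sum_i\delta(y_i)\Big/\Big(\sum_i\delta(y_i)^2\Big)^{1/2}
$$
be the statistic of Vuong (1989) at the pseudo-true values. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

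**Theorem 4.2.** *Let $\Theta=\Theta_1\cup\Theta_2$.*

*(i) If $Q_n(\cdot|\mathbf y)$ is always carried by one of the two models, then $\liminf_n n^{-1/2}\mathrm{Pen}_n(Q,G)\ge\omega\sqrt{2/\pi}$.*

*(ii) The decision (3) satisfies $Q_n^*(\Theta_1|\mathbf y)=\Phi(T_n/\sqrt2)+o_p(1)$ and $R_n(Q^*)=O_p(1)$.*

**Remark 4.2.** At a tie, selection by any criterion, including OPIC, costs order $\sqrt n$. The decision $Q^*$ averages the models automatically. Its weights have the same limit as the bagged model probabilities of Huggins and Miller (2023) with resamples of size $n/2$. We do not claim that $Q^*$ is optimal at a tie.

## 5 Empirical Illustration

Li et al. (2025) fit four regressions to US flight data. They report the penalty terms of their plug-in criterion $\mathrm{VDIC}_M$ and their posterior predictive criterion VPIC. The first gives $\sum_j\hat\lambda_j$. Since $\varphi$ is concave, the estimated optimal penalty is at most $P\varphi(\sum_j\hat\lambda_j/P)$. On the deviance scale, their figures give the following.

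| | $M_1$ | $M_2$ | $M_3$ | $M_4$ |
|---|---|---|---|---|
| $P$ | 4 | 5 | 7 | 11 |
| $\mathrm{VDIC}_M$ penalty | 111.9 | 115.8 | 122.0 | 131.6 |
| VPIC penalty | 62.0 | 64.9 | 69.9 | 79.4 |
| Optimal penalty, at most | 17.4 | 20.8 | 27.1 | 38.3 |

More than half of the VPIC penalty is avoidable in each model. The ranking of the models is unchanged, because their fits differ by thousands.

## 6 Conclusion

We have found the smallest asymptotic risk with which a misspecified model can predict a replicate data set, a decision that attains it, and a criterion that estimates it. The results hold at every regular DGP and, for analytic models, at almost every DGP. They assume independent observations, fixed dimension and exact maximization of the weighted likelihood. Dependent data and the sharp bound at exceptional DGPs remain open.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*.

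Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Cook, R. D. (1986). Assessment of local influence. *J. R. Statist. Soc. B*, 48.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26.

Fushiki, T. (2005). Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli*, 11.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis*, 18.

Iba, Y. (2023). W-kernel and its principal space for frequentist evaluation of Bayesian estimators. arXiv:2311.13017.

Körner, J. and Marton, K. (1979). How to encode the modulo-two sum of binary sources. *IEEE Trans. Inform. Theory*, 25.

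Lai, J., Linero, A. and Yao, Y. (2024). Predictive variational inference: learn the predictively optimal posterior distribution. arXiv:2410.14843.

Li, Y., Mallick, S. K., Zeng, T. and Zhang, J. (2025). Comparing misspecified models with big data: a variational Bayesian perspective. arXiv:2507.00763.

Li, Y. and Yu, J. (2013). Robust Bayesian model selection. Working paper.

Li, Y., Yu, J. and Zeng, T. (2020). Deviance information criterion for latent variable models and misspecified models. *J. Econometrics*, 216.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory*, 50.

McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. Preprint.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica*, 81.

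Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Statist. Soc. B*, 56.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 153.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, 57.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.*, 93.

## Appendix A: Proofs of the Theorems and Related Lemmas

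### A.1 Notation

Probabilities are under $G$ unless stated otherwise. We write $X_n=O_L(1)$ if $\sup_nE|X_n|^p<\infty$ for some $p>1$, and $\|\cdot\|_F$ for the Frobenius norm. Put
$$
t_n(\theta)=\sqrt n\,\tau(\theta),\qquad \mathbf f(\theta)=(f_\theta(y_i))_{i\le n},\qquad M_n^2=\frac1n\sum_iM(y_i)^2 .
$$
Let $\mathbf S$ be the $n\times d$ matrix with rows $s(y_i)'/\sqrt n$, so that $\mathbf S'\mathbf S\to\Lambda$ in probability.

Given both samples, $\xi$ has law $N(0,W)$, where $W\preceq2I$ may depend on $\mathbf y$. Define
$$
U(\theta)=\mathbf 1'\mathbf f(\theta)+nK(\theta),\quad Z=\mathbf S'\mathbf 1,\qquad U^\xi(\theta)=\xi'\mathbf f(\theta),\quad Z^\xi=\mathbf S'\xi .
$$
The pair $(U^r,Z^r)$ is $(U,Z)$ computed from $\mathbf y_{rep}$. Finally, let $D(\theta)=\max L^r_n-L_n^r(\theta)\ge0$, so that
$$
e^{-R_n(Q)/2}=\int e^{-D(\theta)}Q_n(d\theta|\mathbf y).
$$

### A.2 Lemmas

Assumptions 1–3 are in force in this subsection.

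**Lemma A.1.** *Statements (a) and (b) hold for each of $(U,Z)$, $(U^r,Z^r)$ and $(U^\xi,Z^\xi)$.*

*(a) $Y:=\sup_\theta\{|U(\theta)|-nK(\theta)/4\}=O_L(1)$.*

*(b) For each $c$, uniformly on $\{nK\le c\}$, we have $U(\theta)=t_n(\theta)'Z+o_p(1)$ and $|\mathbf f(\theta)-\mathbf St_n(\theta)|=o_p(1)$.*

*(c) Put $\bar Z=Z+Z^\xi$. Then $nK(\hat\theta(\xi))=O_L(1)$, and*
$$
t_n(\hat\theta(\xi))=\bar Z+o_p(1),\qquad nK(\hat\theta(\xi))=\tfrac12|\bar Z|^2+o_p(1).
$$

*(d) Let $Y^r$ be the variable in (a) for $U^r$. For all $\theta$,*
$$
\tfrac34nK(\theta)-Y^r\le D(\theta)\le\tfrac54nK(\theta)+2Y^r.
$$
*Uniformly on $\{nK\le c\}$,*
$$
D(\theta)=\tfrac12|Z^r-t_n(\theta)|^2+\{nK(\theta)-\tfrac12|t_n(\theta)|^2\}+o_p(1).
$$

**Proof.** Put $x(\theta)=\sqrt n\,\eta(\theta)$. By Assumption 1,
$$
|\mathbf f(\theta)-\mathbf f(\vartheta)|\le M_n|x(\theta)-x(\vartheta)|,\qquad |x(\theta)|^2\le CnK(\theta).\tag{A.1}
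$$
Given the data, $U^\xi$ and the symmetrized version of $U$ are therefore sub-Gaussian for a constant multiple of the semimetric $M_n|x(\theta)-x(\vartheta)|$.

Dudley's inequality bounds the $L^q$ norm of the modulus of continuity of such a process at distance $\delta$ by $C_q\int_0^\delta\sqrt{\ln(1+N(u))}\,du$, where $N(u)$ is the covering number (van der Vaart and Wellner, 1996, Sections 2.2–2.3). Since $x(\theta)\in\mathbb R^m$ and $M_n$ is bounded in $L^q$, we obtain, for $0<\epsilon\le1$,
$$
\Big\|\sup\big\{|U(\theta)-U(\vartheta)|:\ |x(\theta)|,|x(\vartheta)|\le a,\ |x(\theta)-x(\vartheta)|\le\epsilon a\big\}\Big\|_{L^q}\le Ca\sqrt\epsilon .\tag{A.2}
$$

(a) Choose $\gamma\in(1/2,1-1/q)$. Apply (A.2) with $\vartheta=\theta_0$ and $\epsilon=1$ on each shell $2^j\le1+nK<2^{j+1}$. The $L^q$ norm of $\Omega=\sup|U|/(1+nK)^\gamma$ is then at most $C\sum_j2^{j(1/2-\gamma)}<\infty$. Young's inequality gives $0\le Y\le1+C\Omega^{1/(1-\gamma)}$, and $q(1-\gamma)>1$.

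(b) At each point of $\{nK\le c\}$, both remainders have second moment at most $2n\|f_\theta-\tau(\theta)'s\|^2$. This tends to zero uniformly by Assumption 2. The set has an $\epsilon$-net for $x$ whose size is bounded in $n$. Between net points, the oscillation is controlled by (A.1), (A.2) and the linearity of $t_n$ in $x$. Let $n\to\infty$ and then $\epsilon\to0$.

(c) The point $\hat\theta(\xi)$ maximizes $U+U^\xi-nK$, which vanishes at $\theta_0$. So (a) gives $nK(\hat\theta(\xi))=O_L(1)$. By (b), on $\{nK\le c\}$ the objective equals
$$
\tfrac12|\bar Z|^2-\tfrac12|t_n-\bar Z|^2-\{nK-\tfrac12|t_n|^2\}+o_p(1).
$$
The term in braces is at least $-o(1)$ by Assumption 2. Assumption 3, applied to a fine finite net of a large ball, shows that the maximum is at least $\frac12|\bar Z|^2-o_p(1)$. Hence the maximum is $\frac12|\bar Z|^2+o_p(1)$, and both subtracted terms are $o_p(1)$ at the maximizer.

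(d) We have $D=\max(U^r-nK)-U^r+nK$. The maximum lies in $[0,Y^r]$, and it equals $\frac12|Z^r|^2+o_p(1)$ by the proof of (c) with $\xi=0$. Now use (a) and (b). ∎

**Lemma A.2.** *Let $\tilde\theta$ be drawn from $Q_n(\cdot|\mathbf y)$. Suppose that $nK(\tilde\theta)=O_L(1)$, that $nK(\tilde\theta)-\frac12|t_n(\tilde\theta)|^2=o_p(1)$, and that the law of $t_n(\tilde\theta)-Z$ given $\mathbf y$ converges weakly in probability to a fixed $\nu$. Then $\mathrm{Pen}_n(Q,F)\to J(\nu)$ uniformly on $\mathcal N_n(r)$.*

*Moreover, every $o_p(1)$ or $O_L(1)$ statement under $G$ remains true under any sequence $F_n\in\mathcal N_n(r)$.*

**Proof.** Let $F_n=(1+v_n)G$. For each integer $k\ge1$, we have $G(1+v_n)^k\le1+2^kr/n$. The likelihood ratio of the $2n$ observations is thus bounded in every $L^k$, and Hölder's inequality gives the last assertion.

Since $F_n\le2G$ and $\|v_n\|\to0$, the Lindeberg theorem gives $Z^r-Z\Rightarrow N(0,2\Lambda)$ under $F_n$.

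By Lemma A.1(d), $D(\tilde\theta)=\frac12|Z^r-t_n(\tilde\theta)|^2+o_p(1)$. The function $e^{-D}$ is bounded, and the functions $t\mapsto e^{-|x-t|^2/2}$ are bounded and Lipschitz uniformly in $x$. Therefore $e^{-R_n/2}=k_\nu(Z^r-Z)+o_p(1)$. Since $k_\nu$ is positive and continuous, $R_n\Rightarrow-2\ln k_\nu(X)$.

Jensen's inequality and Lemma A.1(d) give
$$
0\le R_n\le2E[D(\tilde\theta)\,|\,\mathbf y,\mathbf y_{rep}]=O_L(1).
$$
So the expectations converge along every sequence $F_n$. ∎

**Lemma A.3.** *We have $\|\Psi_n-\mathbf S\mathbf S'\|_F=o_p(1)$, $\ \mathrm{tr}\,\Psi_n=\mathrm{tr}\,\Lambda+o_p(1)$ and $\mathrm{tr}\,\Psi_n=O_L(1)$.*

**Proof.** Take $W=I$, and put
$$
e=\mathbf f(\hat\theta(\xi))-\mathbf S\bar Z,\qquad e_0=U^\xi(\hat\theta(\xi))-\bar Z'Z^\xi .
$$
By Lemma A.1(b) and (c), $|e|^2+|e_0|=o_p(1)$. By (A.1) and Lemma A.1(a) and (c), this sum is $O_L(1)$ on the event $\{M_n+\|\mathbf S\|_F+|Z|\le c\}$. That event depends only on $\mathbf y$, and its probability is close to one for large $c$. Hence $E_\xi|e|^2+E_\xi|e_0|=o_p(1)$.

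Since $E_\xi\xi=0$, we may replace $\boldsymbol\ell$ by $\mathbf f$ in the definition of $\Psi_n$. Thus $\Psi_n=\mathbf S\mathbf S'+E_\xi[\xi e']$, and Bessel's inequality gives
$$
\|E_\xi[\xi e']\|_F^2\le E_\xi|e|^2.\tag{A.3}
$$
Likewise, $\mathrm{tr}\,\Psi_n=E_\xi U^\xi(\hat\theta(\xi))=\mathrm{tr}(\mathbf S'\mathbf S)+E_\xi e_0$. The middle expression is $O_L(1)$ by Lemma A.1(a) and (c). ∎

Next we solve the limit problem. Let $\mathcal V$ be either the class of all laws on $\mathbb R^d$ or, in a regular model, the class $\mathcal V_{MF}$. Both classes are invariant under translation. For $0<\epsilon<1$, put $c_\epsilon=2\ln(1/\epsilon)$ and
$$
\rho_\epsilon(x,\nu)=-2\ln\min\{1,\epsilon+k_\nu(x)\},\qquad 
J_\epsilon(\Sigma)=\inf_{\nu\in\mathcal V}E\rho_\epsilon(\Sigma^{1/2}X_0,\nu),
$$
where $X_0\sim N(0,I_d)$. The function $\rho_\epsilon$ takes values in $[0,c_\epsilon]$ and is $2/\epsilon$-Lipschitz in $x$. In particular, $J_\epsilon$ is continuous.

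**Lemma A.4.** *(a) $J(N(0,V))$ equals (2). The minimum of $J$ over all laws is $\mathcal P^*$. It is attained at $\nu^*=N(0,(2\Lambda-I)_+)$, and only there if $\Lambda$ is positive definite.*

*(b) $J$ attains its minimum over $\mathcal V$, and $J_\epsilon(2\Lambda)\to\min_{\mathcal V}J$ as $\epsilon\to0$.*

**Proof.** (a) This is the reverse water-filling calculation of rate distortion theory (Berger, 1971). For $\nu=N(0,V)$,
$$
k_\nu(x)=|I+V|^{-1/2}\exp\{-\tfrac12x'(I+V)^{-1}x\},
$$
which gives (2) and $J(\nu^*)=\mathcal P^*$. In coordinates that diagonalize $\Lambda$, direct integration gives, for every $t$,
$$
E\,\frac{e^{-|X-t|^2/2}}{k_{\nu^*}(X)}=\prod_{j:\,2\lambda_j<1}e^{-(1-2\lambda_j)t_j^2/2}\le1 .
$$
Integrating over $\nu$ and using Jensen's inequality, we get
$$
J(\nu^*)-J(\nu)=2E\ln\frac{k_\nu(X)}{k_{\nu^*}(X)}\le0.
$$
If $\Lambda$ is positive definite, equality forces $k_\nu=k_{\nu^*}$ everywhere. Taking Fourier transforms then gives $\nu=\nu^*$.

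(b) The quantity $J_\epsilon(2\Lambda)$ increases as $\epsilon$ decreases, and it is at most $\inf_{\mathcal V}J<\infty$. Choose near minimizers $\nu_i$ for a sequence $\epsilon_i\to0$. Along a subsequence they converge vaguely to a subprobability measure $\nu$. In the mean-field case, take the limit factor by factor.

Then $k_{\nu_i}\to k_\nu$ pointwise, and Fatou's lemma gives $E[-2\ln k_\nu(X)]\le\lim_\epsilon J_\epsilon(2\Lambda)$. In particular, $\nu\ne0$. Normalizing $\nu$ gives a member of $\mathcal V$ and can only increase $k_\nu$. Both claims follow. ∎

**Lemma A.5.** *Let $v_1,v_2,\dots$ be bounded functions with mean zero whose closed span contains the coordinates of $s$. For $h\in\mathbb R^k$, put $G_{n,h}=(1+n^{-1/2}\sum_{j\le k}h_jv_j)G$. Suppose that the law $\nu_n$ of $t_n(\theta)$ under $Q_n(\cdot|\mathbf y)$ always belongs to $\mathcal V$. Then*
$$
\sup_{k,\sigma,a,\epsilon}\ \liminf_{n\to\infty}\int_{|h|\le a}E_{G_{n,h}}[R_n(Q)\wedge c_\epsilon]\,\pi(dh)\ \ge\ \min_{\mathcal V}J,
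$$
*where $\pi=N(0,\sigma^2I_k)$ and $k,\sigma,a,1/\epsilon$ range over the integers greater than one.*

**Proof.** *Step 1: reduction of the loss.* With probability tending to one,
$$
e^{-D(\theta)}\le\epsilon+e^{-|Z^r-t_n(\theta)|^2/2}\qquad\text{for all }\theta\in\Theta.
$$
On $\{nK>c\}$ with $c$ large, this follows from the lower bound in Lemma A.1(d). On $\{nK\le c\}$, it follows from the expansion there and Assumption 2. Integrating over $Q_n$ gives $R_n(Q)\wedge c_\epsilon\ge\rho_\epsilon(Z^r,\nu_n)$. By Lemma A.2, this also holds with probability tending to one under $G_{n,h}$.

Write $v=(v_1,\dots,v_k)'$, $C_{sv}=G[sv']$ and $C_{vv}=G[vv']$. Under $G_{n,h}$, the vector $Z^r$ is independent of $\nu_n$ and converges in law to $N(C_{sv}h,\Lambda)$. Since the functions $\rho_\epsilon(\cdot,\nu)$ are uniformly bounded and Lipschitz,
$$
E_{G_{n,h}}[R_n\wedge c_\epsilon]\ge E_{G_{n,h}}\bar\rho(h,\nu_n)-o(1),\qquad 
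\bar\rho(h,\nu):=E\rho_\epsilon(C_{sv}h+\Lambda^{1/2}X_0,\nu).
$$

*Step 2: reduction of the experiment.* Put $\Delta_n=n^{-1/2}\sum_iv(y_i)$ and $e_h(x)=\exp(h'x-h'C_{vv}h/2)$. Because $v$ is bounded, the likelihood ratio of $\mathbf y$ is $e_h(\Delta_n)+o_p(1)$. Truncate this ratio at $a$ and apply dominated convergence in $h$. The integral in the lemma is then at least $E\,b_a(\Delta_n)-o(1)$, where
$$
b_a(x)=\inf_{\nu\in\mathcal V}\int_{|h|\le a}(e_h(x)\wedge a)\,\bar\rho(h,\nu)\,\pi(dh).
$$
The function $b_a$ is bounded and continuous. So $E\,b_a(\Delta_n)\to E\,b_a(\Delta)$ with $\Delta\sim N(0,C_{vv})$.

Define $b_\infty$ in the same way without truncation. Since $E\,e_h(\Delta)=1$,
$$
0\le E(b_\infty-b_a)(\Delta)\le c_\epsilon\,E\int\{e_h(\Delta)-(e_h(\Delta)\wedge a)1_{|h|\le a}\}\,\pi(dh)\to0\qquad(a\to\infty).
$$

*Step 3: the Gaussian problem.* The measure $e_h(x)\pi(dh)$ is a multiple of a normal law with covariance $(C_{vv}+\sigma^{-2}I)^{-1}$. At $x=\Delta$, its total mass has mean one. By the translation invariance of $\mathcal V$,
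$$
E\,b_\infty(\Delta)=J_\epsilon\big(\Lambda+C_{sv}(C_{vv}+\sigma^{-2}I)^{-1}C_{sv}'\big).
$$
As $\sigma\to\infty$, the second matrix tends to the covariance of the projection of $s$ on the span of $v_1,\dots,v_k$. As $k\to\infty$, that covariance tends to $\Lambda$. Finally, let $\epsilon\to0$ and apply Lemma A.4(b). ∎

### A.3 Proofs of the Results in the Main Text

#### A.3.1 Proof of Theorem 3.1 and Corollary 3.2

For (i), apply Lemma A.5 with $\mathcal V$ the class of all laws, taking for the $v_j$ the centered truncations of the coordinates of $s$. For fixed $k$ and $a$, there is an $r$ such that $G_{n,h}\in\mathcal N_n(r)$ for all $|h|\le a$ and all large $n$. A supremum is at least an average, so Lemma A.4(a) gives (4).

For (ii), let $H$ and $\tilde H$ be positive semidefinite, with orthonormal eigenpairs $(a_i,x_i)$ and $(b_j,z_j)$. Since $w$ is 4-Lipschitz,
$$
\|w(H)-w(\tilde H)\|_F^2=\sum_{i,j}(w(a_i)-w(b_j))^2(x_i'z_j)^2\le16\,\|H-\tilde H\|_F^2 .
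$$
Take $W=w(\Psi_n)$, which satisfies $W\preceq2I$. By Lemma A.3,
$$
\mathbf S'W\mathbf S=\mathbf S'w(\mathbf S\mathbf S')\mathbf S+o_p(1)=\mathbf S'\mathbf S\,w(\mathbf S'\mathbf S)+o_p(1)=(2\Lambda-I)_++o_p(1).
$$
The left side is the conditional covariance of $Z^\xi$. Lemma A.1(c) therefore verifies the hypotheses of Lemma A.2 for $\tilde\theta=\hat\theta(\xi)$ and $\nu=\nu^*$. This proves (ii).

For the corollary, regularity gives
$$
K(\theta)=\tfrac12|\tau(\theta)|^2+o(|\theta-\theta_0|^2),\qquad K(\theta)\le C|\theta-\theta_0|^2.
$$
Projection onto $\Theta$ does not increase the distance to $\theta_0$, and it is inactive with probability tending to one. Also $t_n(\hat\theta_n)=Z+o_p(1)$, by Lemma A.1(c) with $\xi=0$. So Lemma A.2 applies with $\nu=N(0,V)$, and Lemma A.4(a) completes the proof. ∎

#### A.3.2 Proof of Proposition 3.3

The use of finitely generated ideals follows Watanabe (2009). Let $\mathcal O$ be the complex neighborhood, and put $F_y(z)=\ell_\theta(y)-\ell_\vartheta(y)$ for $z=(\theta,\vartheta)\in\mathcal O^2$. Write $\|F(z)\|$ for its norm in $L^2(G_0)$.

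Fix $z_0\in\Theta^2$. Let $\mathcal I$ be the ideal of holomorphic germs at $z_0$ generated by the functions
$$
a_u(z)=\int u(y)F_y(z)\,G_0(dy),\qquad u\text{ bounded}.
$$
The ring of germs is Noetherian, so finitely many of these generate $\mathcal I$. Collect them in a vector $a$. Then $|a(z)|\le C\|F(z)\|$.

By Krull's intersection theorem, $\mathcal I=\bigcap_k(\mathcal I+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal. Thus $\mathcal I$ is the common kernel of countably many functionals $\mu$, each a finite combination of derivatives at $z_0$. For each such $\mu$ and every bounded $u$,
$$
\int u(y)\,\mu(F_y)\,G_0(dy)=\mu(a_u)=0.
$$
Hence $F_y\in\mathcal I$ for almost every $y$.

The bounded holomorphic functions on $\mathcal O^2$ with germ in $\mathcal I$ form a Banach space. It is the union of the closed, convex, symmetric sets
$$
\{F:\ |F(z)|\le k|a(z)|\ \text{ whenever }|z-z_0|\le1/k\},\qquad k=1,2,\dots
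$$
By Baire's theorem, one of these contains a ball about zero. So $|F_y(z)|\le CM_0(y)\|F(z)\|$ on a neighborhood of $z_0$ that does not depend on $y$. A finite cover of $\Theta^2$ gives the envelope in Assumption 4.

For compactness, take $z_i\in\Theta^2$ with $\|F(z_i)\|>0$. Along a subsequence, $z_i\to z_0$ and $a(z_i)/\|F(z_i)\|\to b$, where $a$ is the vector attached to $z_0$. For almost every $y$, we can write $F_y=a'g_y$ near $z_0$ with $g_y$ holomorphic. Thus $F_y(z_i)/\|F(z_i)\|\to b'g_y(z_0)$. The envelope upgrades this to convergence in $L^2(G_0)$. ∎

#### A.3.3 Proof of Theorem 3.4

**Part (i).** We use Alexandrov's theorem: a finite convex function on an open convex subset of $\mathbb R^k$ has a second-order Taylor expansion at almost every point. The link between such expansions and generic linear perturbations is familiar in optimization; see Rockafellar and Wets (1998, Chapter 13) and Drusvyatskiy et al. (2016).

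*Step 1: the set of good $\beta$.* The function $\mathcal M(\beta)=\max_\theta G_\beta\ell_\theta$ is convex and continuous in the product topology. Consider the set where it has a second-order expansion in its first $k$ coordinates. This set is a projection of a Borel set, so it is measurable for the completed measure. By the theorems of Alexandrov and Fubini, it has probability one. Fix $\beta$ in the intersection of these sets over all $k$.

Put $G=G_\beta$ and $v_j=u_j/(1+\sum_i\beta_iu_i)$. Then $Gv_j=0$, and $G_{\beta+b}=(1+\sum_jb_jv_j)G$. The functions $1,v_1,v_2,\dots$ have dense span in $L^2(G)$. Since $1/2\le dG/dG_0\le3/2$, Assumption 4 holds at $G$.

Write $\Pi_kf=(G[v_jf])_{j\le k}$. The closure of the normalized differences is a compact set of unit vectors. At each of its points, $|Gf|+|\Pi_kf|>0$ for all large $k$. By compactness there is a $k_0$ such that
$$
\|f\|\le C(|Gf|+|\Pi_{k_0}f|)\tag{A.4}
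$$
for all multiples $f$ of differences $\ell_\theta-\ell_\vartheta$, and for all their limits.

*Step 2: Assumption 1.* For $b\in\mathbb R^k$, put
$$
\psi_k(b)=\max_\theta\{b'\Pi_kf_\theta-K(\theta)\}.
$$
Near zero, $\psi_k(b)$ differs from $\mathcal M(\beta+b)$ by an affine function. Also $0\le\psi_k(b)\le C_k|b|$. Therefore
$$
\psi_k(b)=\tfrac12|E_k'b|^2+o(|b|^2)
$$
for some matrix $E_k$ of full column rank, and $\psi_k(b)\le C_k|b|^2$ for all $b$.

Optimizing the inequality $K(\theta)\ge b'\Pi_kf_\theta-C_k|b|^2$ over $b$ gives $|\Pi_kf_\theta|^2\le4C_kK(\theta)$. Since $K$ is bounded, (A.4) and Assumption 4 show that Assumption 1 holds with
$$
\eta(\theta)=(K(\theta),\Pi_{k_0}f_\theta).
$$
In particular, $\|f_\theta\|^2\le CK(\theta)$.

*Step 3: tangent directions.* Let $\mathcal T$ be the set of $L^2$ limits $f=\lim f_{\theta_i}/\delta_i$, where $\delta_i\downarrow0$ and $K(\theta_i)/\delta_i^2\to\kappa<\infty$. By Step 2 and compactness, every sequence with $K(\theta_i)=O(\delta_i^2)$ has a subsequence with such a limit. Each $f\in\mathcal T$ has $Gf=0$.

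Evaluating $\psi_k$ at $\delta_ib$ and dividing by $\delta_i^2$ gives $b'\Pi_kf-\kappa\le\frac12|E_k'b|^2$ for all $b$. Hence
$$
\Pi_kf=E_kt\quad\text{for some }t\text{ with }|t|^2\le2\kappa.\tag{A.5}
$$

Conversely, fix $t$. Choose $b$ with $E_k'b=t$, and let $\theta_n$ attain $\psi_k(b/\sqrt n)$. Since $\psi_k\ge0$, Step 2 shows that $nK(\theta_n)$ is bounded. Let $(f,\kappa)$ be a limit point of $(\sqrt nf_{\theta_n},nK(\theta_n))$, and write $\Pi_kf=E_k\tilde t$. Then
$$
\tfrac12|t|^2=t'\tilde t-\kappa\le t'\tilde t-\tfrac12|\tilde t|^2 .
$$
This forces $\tilde t=t$ and $\kappa=|t|^2/2$. In particular, $\Pi_k\mathcal T$ is the range of $E_k$, which is a linear space.

Put $E=E_{k_0}$, let $d$ be its rank, and define $\tau(\theta)=(E'E)^{-1}E'\Pi_{k_0}f_\theta$. The preceding paragraph, with $k=k_0$, proves Assumption 3.

*Step 4: Assumption 2.* Choose $s_j\in\mathcal T$ so that $\Pi_{k_0}s_j$ is the $j$th column of $E$. Let $f\in\mathcal T$ with $\Pi_{k_0}f=Et$.

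For $k\ge k_0$, linearity of $\Pi_k\mathcal T$ gives $g\in\mathcal T$ with $\Pi_kg=\Pi_k(f-t's)$. Then $\Pi_{k_0}g=0$, so $g=0$ by (A.4). Thus $f-t's$ is orthogonal to $1$ and to every $v_j$, and so $f=t's$.

Now take any sequence with $0<K(\theta_i)\to0$, and put $\delta_i=K(\theta_i)^{1/2}$. Every subsequence has a further subsequence along which $f_{\theta_i}/\delta_i\to t's$ and $\tau(\theta_i)/\delta_i\to t$. By (A.5), $|t|^2\le2$. This is Assumption 2.

**Part (ii).** We adapt Le Cam's argument on superefficiency (van der Vaart, 1998, Chapter 8). Fix $k,\sigma,a,\epsilon$ as in Lemma A.5. Put $g_n(\beta)=E_{G_\beta}[R_n(Q)\wedge c_\epsilon]$, extended by zero outside the cube, and
$$
\bar g_n(\beta)=\int_{|h|\le a}g_n(\beta+h/\sqrt n)\,\pi(dh).
$$
The $g_n$ are uniformly bounded, and translation in $k$ coordinates is continuous in $L^1$. Applying this continuity to the indicator of a Borel set $\mathcal B$ gives $\int_{\mathcal B}\bar g_n\le\int_{\mathcal B}g_n+o(1)$. Fatou's lemma and its reverse then give
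$$
\int_{\mathcal B}\liminf_n\bar g_n\le\int_{\mathcal B}\limsup_ng_n .
$$
Since $\mathcal B$ is arbitrary, $\liminf\bar g_n\le\limsup g_n$ almost surely. This holds simultaneously for the countably many choices of $k,\sigma,a,\epsilon$.

At a good $\beta$, we have $G_{\beta+h/\sqrt n}=G_{n,h}$ for the $v_j$ of Step 1. Lemma A.5 therefore gives $\limsup_n\mathrm{Pen}_n(Q,G_\beta)\ge\mathcal P^*$. Theorem 3.1(ii) and (1) finish the proof. ∎

#### A.3.4 Proof of Theorem 3.5

(i) The lower bound is Lemma A.5 with $\mathcal V=\mathcal V_{MF}$.

For the upper bound, let $\zeta$ be bounded with independent coordinates. Use the law of $\hat\theta_n+\zeta/\sqrt n$ when it is carried by $\Theta$, and the point mass at $\hat\theta_n$ otherwise. By Lemma A.2, its penalty converges to the corresponding value of $J$. Restricting a general product law to increasing boxes and using monotone convergence shows that these values approach $\mathcal P^{MF}$.

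By Lemma A.4, $\mathcal P^{MF}=\mathcal P^*$ exactly when $\nu^*\in\mathcal V_{MF}$, that is, when $\Sigma^*$ is diagonal.

(ii) Here $\Lambda=I$. For normal $\zeta$, a nonzero mean only increases $J$. If $\zeta$ is centered with diagonal covariance $\Sigma$, then
$$
J=\sum_j\Big\{\ln(1+x_j)+\frac2{1+x_j}\Big\},
$$
where the $x_j$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Each summand is at least $1+\ln2$.

We may assume that $J\le2P$. Then $\sum_jx_j=(1+\kappa/P)\,\mathrm{tr}\,\Sigma$ is bounded, so $\Sigma\to0$ as $\kappa\to\infty$. The matrix $\Sigma^{1/2}A\Sigma^{1/2}$ is a rank-one perturbation of $\Sigma$. Hence all but one of the $x_j$ tend to zero, and the first inequality follows.

For the second inequality, let $\mu_l$ be the law of $l^{-1/2}$ times a sum of $l$ independent random signs. Put $J_l=E[-2\ln k_{\mu_l}(X_1)]$. Jensen's inequality gives $0\le-2\ln k_{\mu_l}(x)\le x^2+1$. By the central limit theorem and dominated convergence, $J_l\to1+\ln2$.

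Put $b=\lceil\sqrt P\rceil$. Let $\zeta_1,\dots,\zeta_{P-b}$ be independent with law $\mu_l$. Their sum $S$ takes at most $lP+1$ values. Independently, let each of the last $b$ coordinates be uniform on the possible values of $-S/b$.

Keep only the event on which all the last $b$ coordinates equal $-S/b$. On that event $\mathbf 1'\zeta=0$, so $A^{1/2}\zeta=\zeta$. The law $\nu$ of $A^{1/2}\zeta$ therefore satisfies
$$
k_\nu(X)\ge(lP+1)^{-b}\prod_{j\le P-b}k_{\mu_l}(X_j)\ \tilde E\exp\Big\{-\frac12\sum_{j>P-b}(X_j+S/b)^2\Big\}.
$$
Under $\tilde E$, the first $P-b$ coordinates are independent, with laws proportional to $e^{-(X_j-t)^2/2}\mu_l(dt)$. After averaging over $X$, they are independent, symmetric and bounded by $\sqrt l$. So $S$ has mean zero and variance at most $lP$, and it is independent of the last $b$ coordinates of $X$. By Jensen's inequality,
$$
J(\nu)\le(P-b)J_l+2b\ln(lP+1)+2b+lP/b .
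$$
The right side does not involve $\kappa$. Divide by $P$, let $P\to\infty$, and then let $l\to\infty$. ∎

#### A.3.5 Proof of Theorem 4.1

Put $\chi(\lambda)=2\lambda-\varphi(\lambda)$. Then $\chi(0)=0$ and $0\le\chi'(\lambda)=w(\lambda)\le\lambda$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities, together with Lemma A.3, give
$$
|\mathrm{tr}\,\chi(\Psi_n)-\mathrm{tr}\,\chi(\mathbf S\mathbf S')|\le(\|\Psi_n\|_F+\|\mathbf S\mathbf S'\|_F)\,\|\Psi_n-\mathbf S\mathbf S'\|_F=o_p(1).
$$
The matrices $\mathbf S\mathbf S'$ and $\mathbf S'\mathbf S$ have the same nonzero eigenvalues. By Lemma A.3 again,
$$
\mathrm{tr}\,\varphi(\Psi_n)=2\,\mathrm{tr}\,\Lambda-\mathrm{tr}\,\chi(\Lambda)+o_p(1)=\mathcal P^*+o_p(1).
$$
Also $0\le\mathrm{tr}\,\varphi(\Psi_n)\le2\,\mathrm{tr}\,\Psi_n=O_L(1)$. By Lemma A.2, both statements hold under every sequence $F_n\in\mathcal N_n(r)$, which proves the first claim. The second follows from (1) and Theorem 3.1(ii). ∎

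#### A.3.6 Proof of Theorem 4.2

(i) Put $\Delta=\max_{\Theta_1}L_n^r-\max_{\Theta_2}L^r_n$. By Lemma A.1(a) and the central limit theorem, $\Delta/\sqrt n\Rightarrow N(0,\omega^2)$. The regret is at least $2(-\Delta)_+$ when model 1 is chosen, and at least $2\Delta_+$ when model 2 is chosen. The choice is independent of $\Delta$, so Fatou's lemma gives the bound.

(ii) Put $\boldsymbol\delta=(\delta(y_i))_{i\le n}$ and $\mathbf e=\boldsymbol\delta/|\boldsymbol\delta|$. Then $|\boldsymbol\delta|/\sqrt n\to\omega$. For any $W\preceq2I$, Lemma A.1(a) shows that the two weighted maxima differ by
$$
|\boldsymbol\delta|\,\{T_n+\mathbf e'\xi+o_p(1)\}.\tag{A.6}
$$

First take $W=I$. By (A.1) and Lemma A.1(c), applied to each model,
$$
\boldsymbol\ell(\hat\theta(\xi))=(\ell_2(y_i))_{i\le n}+\boldsymbol\delta\,1\{\hat\theta(\xi)\in\Theta_1\}+\mathbf r,\qquad E_\xi|\mathbf r|^2=O_p(1).
$$
By (A.6), the indicator equals $1\{T_n+\mathbf e'\xi>0\}$ with probability tending to one. Bessel's inequality, as in (A.3), then gives
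$$
\big\|\Psi_n/|\boldsymbol\delta|-\phi(T_n)\,\mathbf e\mathbf e'\big\|_F=o_p(1).
$$
Since $T_n=O_p(1)$, the projection of $\mathbf e$ on the eigenvectors of $\Psi_n$ with eigenvalues below any fixed constant is $o_p(1)$. Hence $\mathbf e'w(\Psi_n)\mathbf e\to2$ in probability. Using (A.6) with $W=w(\Psi_n)$ gives the stated weight.

Both weights are therefore bounded away from zero in probability. Let $\hat\theta_k(\xi)$ and $D_k$ be the versions of $\hat\theta(\xi)$ and $D$ within model $k$. By Lemma A.1(c) and (d), $D_k(\hat\theta_k(\xi))=O_p(1)$ for $k=1,2$. If model $k$ has the larger maximum on $\mathbf y_{rep}$, then for every $c$,
$$
e^{-R_n(Q^*)/2}\ge e^{-c}\big\{Q_n^*(\Theta_k|\mathbf y)-\Pr\nolimits_\xi\big(D_k(\hat\theta_k(\xi))>c\big)\big\}.
$$
Taking $c$ large shows that $R_n(Q^*)=O_p(1)$. ∎
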